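# A Cube-Root Threshold for Information Coverage Maximization in Undirected Independent Cascade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information coverage maximization asks for $k$ seeds that maximize the expected number of nodes that are active or adjacent to an active node. The greedy algorithm achieves $1-1/e$, which is optimal when all propagation probabilities are zero. We determine how much propagation removes this barrier for algorithms parameterized by $k$, in the independent cascade model on undirected networks. Let $\Delta$ be the maximum degree. If every propagation probability is at least $\Delta^{-1/3}$, a randomized algorithm finds a $(1-\varepsilon)$-optimal seed set in time $f(k,\varepsilon)\,\mathrm{poly}(n)$. The exponent is exact. For every $a>1/3$, beating $1-1/e$ by a constant is NP-hard on networks with a uniform probability of at least $\Delta^{-a}$. Under Gap-ETH it is also impossible in time $f(k)n^{o(k)}$. Both results hold for every fixed weight $\lambda\in(0,1]$ on the informed nodes.

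## 1 Introduction

A message posted on a social network is seen by many more people than those who forward it. Influence maximization [17] counts only the people who forward it, the *active* nodes. Wang et al. [24] proposed to count their inactive neighbours as well, and called these the *informed* nodes. They proved that the resulting problem is NP-hard and that the greedy algorithm approximates it within $1-1/e-\varepsilon$.

Their hardness proof for the independent cascade (IC) model sets every propagation probability to zero. Nothing spreads in such a network, and the problem becomes maximum coverage. This leaves open whether the greedy guarantee is still the limit when information does spread.

In directed networks it is, because maximum coverage can also be encoded with edges of probability one [17]. Undirected networks are different. If two seeds inform many of the same people, some of those people become active and join the two cascades. Large overlaps between audiences, which make coverage hard, are then difficult to maintain.

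We find the exact exponent at which this effect takes over. Let $p$ be the smallest propagation probability, and let $M>\Delta$ be the largest information coverage of a single node. Two seeds with $M$ common neighbours are likely to be joined once $p^2M$ is large, which suggests a threshold at $M^{-1/2}$. The true threshold is $M^{-1/3}$. Heuristically, a large critical cascade in a well-mixed network with $U$ nodes and degree $1/p$ has about $U^{2/3}$ nodes. It therefore informs a constant fraction of the network as long as $U\le p^{-3}$, and several such cascades can coexist without meeting.

Our contributions, all for the IC model on undirected networks, are as follows.

- We give a randomized $(1-\varepsilon)$-approximation running in time $f(k,\varepsilon,K)\,\mathrm{poly}(n)$ whenever $p^3M\ge1/K$, and in particular whenever $p\ge\Delta^{-1/3}$ (Theorem 9). The function $f$ is computable but very large.
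- For every $a>1/3$ and every positive weight on informed nodes, we show that $1-1/e$ cannot be improved on networks with $p\ge\Delta^{-a}$. This holds in polynomial time unless P = NP, and in time $f(k)n^{o(k)}$ under Gap-ETH (Theorem 2).
- We prove the inequality behind the exponent: the expected number of nodes that two seeds both reach or inform, while their cascades stay apart, is at most $3\sqrt{M/p^3}$ (Section 3.4).

**Overview.** Section 2 reviews related work. Section 3 defines the problem, proves the hardness result and establishes the properties that the algorithm needs. Section 4 gives the algorithm, and Section 5 concludes.

## 2 Related Work

Much work on influence maximization aims to reach the ratio $1-1/e-\varepsilon$ faster [4], and nearly linear time is now known for all budgets [22, 25]. For undirected IC networks, Khanna and Lucier [18] proved that greedy achieves $1-1/e+c$ for a small constant $c$, and the problem is APX-hard [20]. Greedy has no such gain in the linear threshold model [21]. These results count only active nodes. For information coverage, we know of no published guarantee beyond that of [24].

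Maximum coverage is hard to approximate beyond $1-1/e$ in polynomial time [10] and in fixed-parameter time [7, 19]. Parameterized approximation schemes are known when the sets overlap sparsely, as in bounded-frequency or biclique-free systems [23, 16]. Our theorem places no restriction on the graph.

The proofs draw on percolation theory. Our gadget is a blown-up Hamming graph near criticality, a regime studied in [5], and we analyse it with the tree-graph bound of [2]. Lemma 6 adapts the martingale of Aizenman, Kesten and Newman [1] by keeping only the first exposure of each node. Splitting a tree before applying the BK inequality follows Hutchcroft [15]. Uniqueness of large clusters is known for bounded-degree expanders [3] and for sparse supercritical transitive graphs [8]. We need a version for arbitrary graphs and probabilities, so we prove one in Section 3.3. That proof borrows ideas from Gladkov's one-edge and decision-tree arguments [11, 12], and reveals edges in continuous time in the spirit of [9].

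## 3 Problem Formulation

We first define the problem and prove hardness below the threshold. We then study large cascades and the objective function.

### 3.1 Problem Definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m\ge1$ edges and maximum degree $\Delta$. Each edge $e$ has a propagation probability $p_e$, the same in both directions, and $p=\min_e p_e$.

Declare each edge *open* independently with probability $p_e$, and call the components of the open subgraph *clusters*. Write $u\leftrightarrow v$ if $u$ and $v$ lie in the same cluster, and $C(S)$ for the union of the clusters meeting $S$. A cascade tests each edge at most once, so the final active set from seeds $S$ has the law of $C(S)$.

For a node set $C$, let $\partial C$ be the set of nodes outside $C$ with a neighbour in $C$. The *audience* of $C$ is $\Gamma(C)=C\cup\partial C$.

**Definition 1 (Weighted Information Coverage Maximization [24]).** Put $\sigma(S)=\mathbb E|C(S)|$ and $F(S)=\mathbb E|\Gamma(C(S))|$. Given $\lambda\in[0,1]$ and $1\le k\le n$, find $S$ with $|S|=k$ that maximizes
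$$W(S)=\mathbb E|C(S)|+\lambda\,\mathbb E|\partial C(S)|=(1-\lambda)\sigma(S)+\lambda F(S).$$
The optimal value is denoted by OPT.

**Definition 2 (Propagation Strength).** Let $M=\max_vF(\{v\})$, so that $M\ge\Delta+1$. For $a\ge0$, let $\mathcal N_a$ be the class of undirected IC networks with $p\ge\Delta^{-a}$.

We use two classical inequalities for increasing events. Harris's inequality [14] states that $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$. Write $A\,\square\,B$ for the event that $A$ and $B$ are certified by disjoint sets of open edges. The BK inequality [6], in its general form, states that
$$\mathbb P\Big(\bigcup_j A_j\,\square\,B_j\Big)\le(\mathbb P\times\mathbb P)\Big(\bigcup_jA_j\times B_j\Big).$$
In particular $\mathbb P(A\,\square\,B)\le\mathbb P(A)\mathbb P(B)$. See [13] for background.

To *explore* a cluster means to query, one at a time and by a fixed rule, the edges leading from nodes already found to nodes not yet found.

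### 3.2 Computational Complexity

We need a gadget that any one of many seeds can inform almost completely, but through which two seeds are rarely joined.

Fix integers $L\ge18$, $t\ge2L^2$ and $q\ge L$. The graph $H$ has node set $\mathbb Z_q^3\times\{1,\dots,t\}$. Two nodes are adjacent when their triples differ in exactly one coordinate. Thus $H$ has $U=tq^3$ nodes and degree $d=3t(q-1)$.

A node is a *port* if the sum of its triple modulo $q$ lies in $\{0,\dots,L-1\}$. The set $R$ of ports has size $LU/q$. All edges in this subsection have probability
$$p=\frac1{3tq},\qquad\text{so that}\qquad pd=1-\frac1q .$$
Put $u=p(L+1)$.

**Lemma 1.** *Join a new node $s$ to every port of $H$.*

*(a) Each node of $H$ is connected to $s$ with probability at most $u$. Its cluster within $H$ has expected size at most $q$.*

*(b) If a second node $s'$ is joined to every port, then $\mathbb P(s\leftrightarrow s')\le L^2/t$.*

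*(c) The audience of the cluster of $s$ contains at least $(1-18/L)U$ nodes of $H$ in expectation.*

*Proof.* Let $A$ be the adjacency matrix of $H$. The matrix $pA$ has the simple eigenvalue $1-1/q$ on constant vectors. Its other eigenvalues are $0$ and $1-1/q-j/3$ for $j=1,2,3$. Hence $\mathcal G=\sum_{i\ge0}(pA)^i$ multiplies constants by $q$ and has norm at most $3$ on their orthogonal complement. By counting paths, $\mathcal G_{xy}$ bounds the probability that $x$ and $y$ are connected within $H$.

The vector $\mathbf 1_R-L/q$ sums to zero on every axis-parallel line, so it is an eigenvector of $pA$ with eigenvalue $-1/q$. Therefore
$$\mathbb P(x\leftrightarrow s)\le p(\mathcal G\mathbf 1_R)_x=pL+p\,\frac{\mathbf 1_R(x)-L/q}{1+1/q}\le u .$$
The rows of $\mathcal G$ sum to $q$, so (a) follows. For (b), the probability is at most $pu|R|=L(L+1)/(9t)$.

For (c), let $C$ be the set of nodes of $H$ connected to $s$, and let $X$ be its indicator vector. Then $Y_z=(AX)_z$ counts the neighbours of $z$ in $C$.

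Suppose $x,y\in C$. Either there are edge-disjoint open paths from $s$ to $x$ and to $y$, or some $w\in H$ has edge-disjoint open paths to $s$, $x$ and $y$, the last two inside $H$. By BK,
$$\mathbb E X_xX_y\le u^2+u(\mathcal G^2)_{xy}.\tag{1}$$
Sum (1) over all pairs of neighbours of $z$, using $du\le L+1$ and $q^2d\le3U$:
$$\mathbb EY_z^2\le d^2u^2+u\Big(\frac{q^2d^2}U+9d\Big)\le(L+1)(L+13).\tag{2}$$

Next, $\operatorname{tr}A=0$ gives $\operatorname{tr}(A\mathcal G^2)=\sum_\mu\mu\big((1-p\mu)^{-2}-1\big)$, where $\mu$ runs over the eigenvalues of $A$. The top eigenvalue contributes at most $dq^2\le3U$. Every other one contributes at most $12p\mu^2$, and $\sum\mu^2=Ud$. So the trace is at most $15U$, and (1) gives
$$\mathbb E\sum_xX_xY_x\le Udu^2+15Uu\le Uu(L+16).$$

Now explore the cluster of $s$. There are $|C|$ successful queries, and every edge leaving $C\cup\{s\}$ is a failed query. The number of queries is therefore at least $|R|+d|C|-\sum_xX_xY_x$. Each query succeeds with probability $p$, so
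$$(1-pd)\,\mathbb E|C|\ge p\big(|R|-Uu(L+16)\big).$$
This yields
$$\mathbb E|C|\ge pU\Big(L-\frac{(L+1)(L+16)}{3t}\Big)\ge pU(L-1).$$
The average of $\mathbb EY_z$ over $z$ is $d\,\mathbb E|C|/U\ge L-2$. By (2) and Cauchy–Schwarz, the average of $\mathbb P(Y_z>0)$ is at least
$$\frac{(L-2)^2}{(L+1)(L+13)}\ge1-\frac{18}L.\qquad\square$$

Maximum $k$-coverage asks for $k$ sets from a given family whose union is as large as possible. For every fixed $\varepsilon>0$, approximating it within $1-1/e+\varepsilon$ is NP-hard [10]. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it is also impossible in time $f(k)n^{o(k)}$ for any $f$, where $n$ is the input size [19].

**Theorem 2.** *Fix $a>1/3$, $\lambda\in(0,1]$ and $\varepsilon>0$. On $\mathcal N_a$, weighted information coverage maximization is NP-hard to approximate within $1-1/e+\varepsilon$. Under randomized Gap-ETH, no such approximation runs in time $f(k)n^{o(k)}$. Both statements hold even when all edges have the same probability.*

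*Proof.* Let $L\ge18$ be a constant, chosen large in terms of $\lambda$ and $\varepsilon$. Take an instance of maximum $k$-coverage in which every element lies in some set, and replace each element by $L$ copies. Its optimum $c^*$ is then at least $L$. Let $h$ bound $k$, the number of sets and the number of elements. Put
$$t=6h^4L^2,\qquad q=(3t)^{\lceil1/(3a-1)\rceil}.$$

Create a copy of $H$ for each element and a *set node* for each set. Join each set node to all ports of the gadgets of its elements. Add a disjoint star with $U$ leaves, whose only purpose is to make $\Delta\ge U$. The budget remains $k$. The network has polynomial size $n\le3hU$. It belongs to $\mathcal N_a$, because $\Delta^a\ge q^{3a}\ge3tq=1/p$.

By Lemma 1(c), seeding an optimal family of sets gives
$$\mathrm{OPT}\ge\lambda(1-18/L)\,c^*U .$$

Conversely, let $S$ be any seed set. Form a family of at most $k$ sets by keeping the set nodes of $S$ and replacing each seed inside a gadget by a set containing that gadget's element. Let $c$ be the number of elements this family covers.

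Call an outcome *bad* if, through a single gadget, a set node is connected to another set node or to a seed in that gadget. By Lemma 1(a) and (b),
$$\mathbb P(\text{bad})\le h^3L^2/t+h^2u\le2h^3L^2/t .$$
So bad outcomes contribute at most $U$ to $W(S)$.

In the other outcomes, the audience meets only gadgets of the $c$ covered elements. By Lemma 1(a), active gadget nodes contribute at most $h^2Uu+hq\le2U$ in expectation. The set nodes and the star contribute at most $2U$. Hence
$$W(S)\le\lambda cU+5U .$$
If $W(S)\ge(1-1/e+\varepsilon)\mathrm{OPT}$, then
$$c\ge(1-1/e+\varepsilon)(1-18/L)c^*-5/\lambda\ge(1-1/e+\varepsilon/2)c^*$$
for large $L$, since $c^*\ge L$. Both claims follow. $\square$

### 3.3 The Properties of Large Cascades

In this subsection the edge probabilities are arbitrary and parallel edges are allowed.

**Definition 3 (Mass and Homogeneity).** For a nonempty node set $Q$, the *mass* of a set $C$ is $\theta(C)=|C\cap Q|/|Q|$. A node set is *$\xi$-homogeneous* if the probabilities $\mathbb P(u\leftrightarrow v)$, over its pairs of distinct nodes, lie in an interval of length $\xi$.

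We show that a large homogeneous set is unlikely to have two clusters of substantial mass. The first lemma bounds the number of disjoint routes from $a$ to nodes that often belong to a competing cluster.

**Lemma 3.** *For every $c\in(0,1)$ there are $\alpha<1$ and $C_0$ with the following property. Let $a,b$ be nodes, and let $U$ be a node set with $\mathbb P(v\leftrightarrow b,\ b\not\leftrightarrow a)\ge c$ for all $v\in U$. Let $r(U)$ be the maximum number of edge-disjoint open paths from $a$ to distinct nodes of $U$. Then $\mathbb E\,r(U)\le C_0|U|^\alpha$.*

*Proof.* Put $C_0=\lceil4096/c^4\rceil$, and define $\alpha\in[1/2,1)$ by $C_0^{1-\alpha}=1+c^2/16$. Write $g(X)=\mathbb E\,r(X)$. Choose a nonempty $X\subseteq U$ that maximizes $g(X)/|X|^\alpha$, and put $g=g(X)$. It suffices to prove $g\le C_0$, so assume $|X|>C_0$.

Split $X$ into $C_0$ parts $X_i$, each of size at most $2|X|/C_0$. Maximality and concavity give
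$$\sum_ig(X_i)\le(1+c^2/16)g,\qquad\sum_ig(X_i)^2\le4g^2/C_0 .$$
By the general BK inequality, $r(X)$ is stochastically dominated by a sum of independent copies of the $r(X_i)$. BK also gives $\mathbb P(r\ge i+j)\le\mathbb P(r\ge i)\mathbb P(r\ge j)$ for any target set. Summing over $i,j\ge1$ shows that $\operatorname{Var}r\le(\mathbb Er)^2+\mathbb Er$. Consequently
$$\mathbb E\big(r(X)-(1+c^2/16)g\big)_+\le\sqrt{4g^2/C_0+2g}.$$

The event $\{b\not\leftrightarrow a,\ |C(b)\cap X|\ge c|X|/2\}$ has probability $\pi\ge c/2$. Condition on a value of $C(b)$ in this event. Edges that do not touch $C(b)$ keep their original law, and all open paths from $a$ avoid $C(b)$. So the conditional mean of $r(X)$ is at most
$$g(X\setminus C(b))\le(1-c/2)^\alpha g\le(1-c/4)g .$$
Combining the two bounds,
$$g\le\pi(1-c/4)g+(1-\pi)(1+c^2/16)g+2g/\sqrt{C_0}+\sqrt{2g}.$$
Hence $c^2g/32\le\sqrt{2g}$, which gives $g\le C_0$. $\square$

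**Lemma 4.** *Let $a,b,v_1,\dots,v_N$ be nodes, not necessarily distinct, and let $X_i=\mathbf 1\{v_i\leftrightarrow b,\ b\not\leftrightarrow a\}$. Suppose the law of $X=(X_i)$ is within $\ell_1$-distance $e^{-N}$ of a mixture of i.i.d. sequences. Let $\mathcal A$ be the event that $a\not\leftrightarrow b$ and each of $C(a),C(b)$ contains $v_i$ for at least $\gamma N$ indices $i$. For fixed $\gamma>0$, we have $\mathbb P(\mathcal A)\to0$ as $N\to\infty$, at a computable rate that does not depend on the network.*

*Proof.* Attach a new leaf to each $v_i$ by an edge of probability one. Call these leaves *terminals*.

**Step 1: a continuous exploration.** Start with $\Lambda=\{a\}$. Choose an unqueried edge $e$ of the original graph with an endpoint in $\Lambda$. Query it by letting its probability follow a Brownian motion from $p_e$ until it reaches $0$ or $1$. If it reaches $1$, add its endpoints to $\Lambda$. Repeat until no such edge remains.

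Let $\mathbb P_s$ be the product measure given by the probabilities at time $s$. The probability of any event is affine in each edge probability, and only one edge moves at a time. So it is a bounded continuous martingale. Put
$$\phi=\mathbb P_s(a\leftrightarrow b),\qquad x_i=\mathbb P_s(X_i=1),\qquad\bar x=\frac1N\sum_ix_i,\qquad D_i=x_i-\bar x .$$

The moving edge $e$ has an endpoint that is surely connected to $a$. Opening $e$ can therefore change $X_i$ only from $1$ to $0$, and only by connecting $b$ to $a$. Thus $-\partial_e\phi\le\partial_ex_i\le0$ for all $i$, and the quadratic variations satisfy
$$d\langle D_i\rangle\le d\langle\phi\rangle.\tag{3}$$

**Step 2: few paths reveal little information.** Let $T$ be a stopping time, let $\mathcal H$ be the history up to $T$, and sample a configuration $\omega$ from $\mathbb P_T$. Unconditionally, $\omega$ has law $\mathbb P$. Let $r$ be the maximum number of edge-disjoint open paths in $\omega$ from $\Lambda$ to the terminals. We claim that
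$$\mathbb E\sum_iD_i(T)^2\le5(1+\mathbb Er)\log(5N).\tag{4}$$

A *skeleton* is a forest whose nodes of degree at most one are exactly the terminals and whose other nodes have degree at least three. Skeletons are taken up to isomorphisms fixing the terminals. A skeleton has fewer than $2N$ nodes and fewer than $2N$ edges. A configuration *contains* it if some subdivision of it is an open subgraph, with the terminals in their own places.

To *cut* a skeleton, delete one edge and suppress any resulting nodes of degree two. A skeleton can be cut in at most $2N$ ways. It arises by cutting from at most $(4N)^2$ skeletons, since each end of the deleted edge is reattached at a node or on an edge.

Give a skeleton with $j$ components weight $(4N)^{-j}$. Let $Z(\omega)>0$ be the total weight of the skeletons contained in $\omega$, and let $\nu_\omega$ be the corresponding probability distribution. We use two facts.

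(i) *Closing one edge divides $Z$ by at most $(5N)^3$.* Every skeleton that is lost has a cut that is still contained. So the ratio is at most $1+(4N)^3$.

(ii) *Under $\nu_\omega$, the number of components exceeds the number of clusters containing terminals by at most $1$ in expectation.* If the excess is positive, two trees of the subdivision lie in one cluster. Adding a shortest open path between distinct trees gives a contained skeleton of which the original is a cut. Each extra component thus multiplies the number of skeletons by at most $2N$, and their total weight by at most $1/2$.

Couple $\omega$ with a configuration $\omega'$ of law $\mathbb P$ that is independent of $\mathcal H$ and agrees with $\omega$ on all edges whose query has not begun. By Menger's theorem, we can close $r$ edges of the cluster of $a$ in $\omega$ so that no terminal is connected to $\Lambda$. Call the result $\omega^\circ$. Every queried edge touches $\Lambda$, so every skeleton contained in $\omega^\circ$ is contained in $\omega'$. Hence
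$$\mathrm{KL}(\nu_{\omega^\circ}\,\|\,\nu_{\omega'})=\log Z(\omega')-\log Z(\omega^\circ).$$

Sample a skeleton $\Sigma$ from $\nu_{\omega^\circ}$. The conditional average of $\nu_{\omega'}$ given $\mathcal H$ does not depend on $\mathcal H$. Convexity of relative entropy therefore bounds the mutual information:
$$I(\Sigma;\mathcal H)\le\mathbb E\log Z(\omega')-\mathbb E\log Z(\omega^\circ)=\mathbb E\log\frac{Z(\omega)}{Z(\omega^\circ)}\le3\log(5N)\,\mathbb Er .$$
The equality holds because $\omega$ and $\omega'$ have the same law, and the last step is (i).

The terminals with $X_i(\omega)=1$ form either the empty set or the terminal set of one cluster of $\omega^\circ$. By (ii), this set is a union of at most two components of $\Sigma$ on average. List these components and append an end symbol. This code shows that the conditional entropy of $X$ given $\Sigma$ is at most $3\log(N+1)$. Thus
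$$I(X;\mathcal H)\le3(1+\mathbb Er)\log(5N).$$

For a fixed $f\in[-1,1]^N$ with $\sum f_i=0$, Hoeffding's lemma and the hypothesis on $X$ give
$$\mathbb Ee^{\sum f_iX_i}\le e^{\|f\|^2/8}+1\le2e^{\|f\|^2/8}.$$
Apply the variational formula for relative entropy to the law of $X$ given $\mathcal H$, with $f=D(T)$. Since $\sum D_ix_i=\sum D_i^2$, we obtain
$$\tfrac78\,\mathbb E\sum_iD_i(T)^2\le I(X;\mathcal H)+\log2 .$$
This proves (4).

**Step 3: the deviations stay small.** Fix $c\in(0,1)$. If initially $\bar x\le2c$, then $\mathbb P(\mathcal A)\le2c/\gamma$ by Markov's inequality. So assume that initially $\bar x>2c$.

For $\tau\ge0$, let $T_\tau$ be the first time at which $\langle\phi\rangle=\tau$, or $\bar x=2c$, or the exploration ends. Put
$$\Psi_j(\tau)=\mathbb E\sum_iD_i(T_\tau)^j .$$
At time $T_\tau$, a terminal with $x_i<c$ has $|D_i|>c$. The expected number of such terminals is at most $c^{-6}\Psi_6$. Apply Lemma 3 to the other terminals, under $\mathbb P_{T_\tau}$ and with $\Lambda$ contracted to $a$. This gives $\mathbb Er\le c^{-6}\Psi_6+C_0N^\alpha$.

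By (4) and Cauchy–Schwarz, there is a constant $C_1=C_1(c)$ with
$$\Psi_2\le C_1\log N\,(\Psi_6+N^\alpha),\qquad\Psi_4\le\sqrt{\Psi_2\Psi_6}\le\sqrt{C_1\log N}\,(\Psi_6+N^\alpha).$$
Itô's formula, (3) and a change of time give
$$\Psi_6(\tau)\le\Psi_6(0)+15\int_0^\tau\Psi_4(s)\,ds .$$
Also $\Psi_6(0)\le1$, because $|D_i(0)|\le2e^{-N}$. Gronwall's inequality now gives, for fixed $c$ and $\tau$,
$$\Psi_6(\tau)\le2N^\alpha\exp\big(15\tau\sqrt{C_1\log N}\big)=o(N).$$

**Step 4: conclusion.** We have $\mathbb P(\mathcal A)=\mathbb E\,\mathbb P_{T_\tau}(\mathcal A)$. Consider the three reasons for stopping.

- The quadratic variation reaches $\tau$ with probability at most $1/\tau$, since $0\le\phi\le1$.
- If $\bar x=2c$, then $\mathbb P_{T_\tau}(\mathcal A)\le2c/\gamma$.
- If the exploration has ended, $C(a)$ is known and its terminals have $x_i=0$. Then $\mathcal A$ is possible only if at least $\gamma N$ terminals have $x_i<c$.

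Therefore
$$\mathbb P(\mathcal A)\le\frac1\tau+\frac{2c}\gamma+\frac{\Psi_6(\tau)}{c^6\gamma N}.$$
Choose $c$ small, $\tau$ large, and then $N$ large. All constants are explicit. $\square$

**Proposition 5.** *For every $\gamma\in(0,1)$ there are computable $N_0$ and $\xi>0$ with the following property. If $Q$ is $\xi$-homogeneous and $|Q|\ge N_0$, then the probability that two distinct clusters have mass at least $\gamma$ is at most $\gamma$.*

*Proof.* Fix nodes $a,b$. Let $D=C(b)\cap Q$ if $b\not\leftrightarrow a$, and $D=\emptyset$ otherwise. For $f:Q\to[-1,1]$ with sum zero, homogeneity gives
$$\mathbb E\Big(\sum_{v\in D}f(v)\Big)^2\le\sum_{u,v\in Q}f(u)f(v)\,\mathbb P(u\leftrightarrow v)\le|Q|+\xi|Q|^2 .$$
Let $D'$ be an independent copy of $D$, and take $f=\mathbf 1_{D'}-\theta(D')$. Then
$$\mathbb E\big|\theta(D\cap D')-\theta(D)\theta(D')\big|\le\zeta:=\sqrt{\xi+1/|Q|}.$$
The difference on the left is unchanged if both sets are replaced by their complements in $Q$.

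Sample $v_1,\dots,v_N$ independently and uniformly from $Q$. Given the sample, let $\pi$ be the law of the vector $X$ of Lemma 4. The average of $\pi$ over samples is a mixture of i.i.d. laws. Write $D_1=D$ and $D_0=Q\setminus D$, and likewise for $D'$. For $x\in\{0,1\}^N$,
$$\mathbb E\,\pi(x)^2=\mathbb E\prod_i\theta(D_{x_i}\cap D'_{x_i})\le(\mathbb E\,\pi(x))^2+N\zeta .$$
So the expected $\ell_1$-distance between $\pi$ and its average is at most $2^N\sqrt{N\zeta}$. Given $N$, choose $\xi$ and $N_0$ to make this at most $e^{-N}/N$. The sample then satisfies the hypothesis of Lemma 4 with probability at least $1-1/N$.

A given cluster of mass at least $\gamma$ receives at least $\gamma N/2$ sample points, except with probability $O(1/(\gamma N))$. Apply Lemma 4 with $\gamma/2$. For $N$ large in terms of $\gamma$,
$$\mathbb P\big(a\not\leftrightarrow b,\ \theta(C(a))\ge\gamma,\ \theta(C(b))\ge\gamma\big)\le\gamma^3 .$$
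Whenever two clusters have mass at least $\gamma$, this event holds for at least a $\gamma^2$ fraction of the pairs $(a,b)\in Q^2$. Averaging over pairs completes the proof. $\square$

### 3.4 The Properties of the Objective Function

A node belongs to one cluster but may be informed by many, so Proposition 5 alone does not control information coverage. The next two lemmas bound the overlap between audiences. They are the only place where the lower bound $p>0$ on the probabilities is used.

**Lemma 6.** *Let $b$ be a node, let $y$ be a nondecreasing function of node sets, and put $Y=y(C(b))$. Then*
$$\mathbb E\sum_{z\in\partial C(b)}\big[y(C(b)\cup C(z))-y(C(b))\big]\le\sqrt{\frac Mp\,\mathbb EY^2}.$$

*Proof.* Explore $C(b)$. For each $z\in\Gamma(C(b))\setminus\{b\}$, let $e(z)$ be the first edge queried towards $z$. With $\omega_e$ the indicator that $e$ is open, put
$$h=\sum_z\Big(\frac{\omega_{e(z)}}{p_{e(z)}}-1\Big).$$
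The terms are martingale increments of conditional variance at most $1/p$, and their expected number is at most $M$. So $\mathbb Eh^2\le M/p$.

Let $\nabla_eY\ge0$ be the value of $Y$ with $e$ open minus its value with $e$ closed. Neither $\nabla_eY$ nor the event $\{e(z)=e\}$ depends on $\omega_e$. Hence
$$\mathbb E[hY]=\sum_{z,e}(1-p_e)\,\mathbb E\big[\mathbf 1\{e(z)=e\}\nabla_eY\big]=\mathbb E\sum_z\mathbf 1\{e(z)\text{ is closed}\}\nabla_{e(z)}Y .$$
If $z\in\partial C(b)$, then $e(z)$ is closed, and opening it adds $C(z)$ to $C(b)$. So $\mathbb E[hY]$ is at least the left side of the lemma. Apply Cauchy–Schwarz. $\square$

Fix $Q$ and $\delta\in(0,1)$. Call a cluster *light* if its mass is less than $\delta$, and *heavy* otherwise. Let $\ell(z)$ be the total mass of the light clusters whose audience contains $z$.

**Lemma 7.** *Suppose $p^3M\ge1/K$ with $K\ge1$, and $|Q|\ge\delta^{-4}$. For every $B$ with $|B|\le k$,*
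$$\mathbb E\sum_{z\in\Gamma(C(B))}\ell(z)\le6kK^{1/4}\sqrt\delta\,M .$$

*Proof.* Let $\ell'(z)$ be the total mass of the light clusters $C$ with $z\in\partial C$. Then $\ell(z)\le\delta+\ell'(z)$. Since $\mathbb E|\Gamma(C(B))|\le kM$, the term $\delta$ contributes at most $k\delta M$.

Apply Lemma 6 with $y=\min\{\theta,3\delta\}$. For every $b$,
$$\mathbb E\Big[\mathbf 1\{C(b)\text{ light}\}\sum_{z\in\partial C(b)}\min\{\theta(C(z)),2\delta\}\Big]\le\sqrt{\frac Mp\,\mathbb EY^2}.\tag{5}$$
Since $\mathbb E\,\theta(C(b))\le M/|Q|$, we have $\mathbb EY^2\le9\delta^2\min\{1,\delta^3M\}$.

*Nodes in heavy clusters.* Average (5) over $b\in Q$. Use $\sqrt{\mathbb EY^2}\le3\delta(\delta^3M)^{1/3}$ and $\sqrt{M/p}\le K^{1/6}M^{2/3}$. This gives
$$\mathbb E\sum_{z:\,C(z)\text{ heavy}}\ell'(z)\le3\delta K^{1/6}M .$$

*Nodes in light clusters.* Expand $\ell'(z)^2$ as a sum over ordered pairs of clusters. The pairs of equal clusters contribute at most $\delta M$ to $\mathbb E\sum_z\ell'(z)^2$.

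For the other pairs, fix $b,v\in Q$ and $z\in V$. Consider a configuration in which $C(b),C(v),C(z)$ are three distinct light clusters and $z\in\partial C(b)\cap\partial C(v)$. Open the first edge from $z$ to $C(v)$ in a fixed order. In the new configuration, $C(b)$ is light, $z\in\partial C(b)$, $v\in C(z)$ and $\theta(C(z))<2\delta$.

This map is injective, because the opened edge is the last edge of every simple open path from $v$ to $z$. The original configuration is at most $1/p$ times as likely as its image. Average over $b,v$, sum over $z$, and apply (5) with $\sqrt{\mathbb EY^2}\le3\delta$:
$$\mathbb E\sum_{z:\,C(z)\text{ light}}\ell'(z)^2\le\delta M+3\delta\sqrt{M/p^3}\le4\delta\sqrt K\,M .$$
By Cauchy–Schwarz, the nodes of $\Gamma(C(B))$ in light clusters contribute at most $2\sqrt{k\delta}\,K^{1/4}M$ to the expected sum of $\ell'$. Adding the three contributions proves the lemma. $\square$

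The same argument shows the origin of the exponent. For $u\ne v$, Lemma 6 with $y(C)=\mathbf 1\{v\in C\}$ gives $\mathbb E|\partial C(u)\cap C(v)|\le\sqrt{M/p}$, and likewise with $u,v$ exchanged. Opening one edge as above handles nodes outside both clusters at the cost of a factor $1/p$. Hence
$$\mathbb E\big[\,|\Gamma(C(u))\cap\Gamma(C(v))|\;\mathbf 1\{u\not\leftrightarrow v\}\big]\le3\sqrt{M/p^3}.$$
This bound is small compared with $M$ when $p^3M$ is large.

We can now show that a member of a large homogeneous set overlaps any seed set nearly as much as the other members do on average. Define
$$O(v,B)=W(\{v\})+W(B)-W(B\cup\{v\}),\qquad W^*=\max_vW(\{v\}).$$

**Theorem 8.** *For all $k,K\ge1$ and $\eta>0$ there are computable $N$ and $\xi>0$ with the following property. Suppose that $p^3M\ge1/K$, $|Q|=N$, $v\notin Q$, and $Q\cup\{v\}$ is $\xi$-homogeneous. Then for every $\lambda\in[0,1]$ and every $B$ with $|B|\le k$,*
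$$\frac1N\sum_{u\in Q}O(u,B)\le O(v,B)+\eta W^* .$$

*Proof.* Choose $\beta\le1/10$ with $1/\beta$ an integer and $40kK^{1/4}\sqrt\beta\le\eta$. Put $\delta=5\beta$ and $\gamma=\beta^5$. Take $N_0$ and $\xi\le\gamma$ from Proposition 5, and let $N\ge N_0$ be a multiple of $1/\gamma$. In particular $N\ge\delta^{-4}$.

We use the following splitting fact, for an integer $s\ge1$. A tree with at least $s$ marked nodes is a union of edge-disjoint subtrees, with each mark assigned to one subtree containing it, such that every subtree receives between $s$ and $3s$ marks. To see this, root the tree. While more than $3s$ marks remain, take a lowest node whose subtree has at least $s$ marks. Collect its own mark and then its branches, one at a time, until at least $s$ marks are collected. This collects fewer than $2s$. Remove the collected marks and branches, and repeat.

**Step 1: the mass of large clusters is concentrated.** Let $\Theta$ be the total mass of the clusters of mass at least $\gamma$, and let $\mu=\mathbb E\Theta$. Split spanning trees of these clusters with $s=\gamma N$, marking the nodes of $Q$. If $u,u'$ are assigned to different subtrees, the events $\theta(C(u))\ge\gamma$ and $\theta(C(u'))\ge\gamma$ occur disjointly. At most $3\gamma N^2$ ordered pairs are assigned to the same subtree. By BK, $\mathbb E\Theta^2\le\mu^2+3\gamma$. Hence
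$$\mathbb P(|\Theta-\mu|\ge\beta)\le3\beta^3.\tag{6}$$

**Step 2: the node $v$ joins the large cluster often enough.** Let $E_v=\{\theta(C(v))\ge\mu-\beta\}$. The average of $\mathbb P(u\leftrightarrow u')$ over $Q^2$ equals $\mathbb E\sum_C\theta(C)^2$. By Proposition 5 this is at least $\mathbb E\Theta^2-\gamma\ge\mu^2-\gamma$. Homogeneity then gives $\mathbb E\,\theta(C(v))\ge\mu^2-3\gamma$.

On the other hand, outside an event of probability $\gamma+3\beta^3$, the mass of $C(v)$ is either below $\gamma$ or within $\beta$ of $\mu$. So
$$\mu^2-3\gamma\le(\mu+\beta)\mathbb P(E_v)+2\gamma+3\beta^3 .$$
Since $5\gamma+3\beta^3\le\beta^2$, it follows that
$$\mathbb P(E_v)\ge\mu-\beta.\tag{7}$$

**Step 3: comparing overlaps.** We first treat $\lambda=0$ and $\lambda=1$. Say that a cluster $C$ *covers* $z$ if $z\in C$ in the first case, and if $z\in\Gamma(C)$ in the second. Let $M'$ be $\max_u\sigma(\{u\})$ or $M$, respectively.

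Let $B_z$ be the event that a cluster meeting $B$ covers $z$, and let $H_z$ be the event that a heavy cluster covers $z$. Both are increasing. We have
$$O(u,B)=\sum_z\mathbb P(C(u)\text{ covers }z,\ B_z).$$
Put $P=\sum_z\mathbb P(B_z\cap H_z)\le kM'$ and $J=\{\Theta\ge\mu+4\beta\}$.

On $H_z\cap J$, split a spanning tree of a heavy cluster covering $z$, with $s=\beta N$. One subtree certifies that a cluster of mass at least $\beta$ covers $z$. The probabilities of this event sum over $z$ to at most $M'/\beta$. The remaining subtrees and clusters certify $\Theta\ge\mu+\beta$ using other edges. BK and (6) give
$$\sum_z\mathbb P(H_z\cap J)\le3\beta^2M'.\tag{8}$$

The average of $O(u,B)$ over $Q$ is the sum over $z$ of the expected mass of the clusters covering $z$, on the event $B_z$. Light clusters contribute at most $6kK^{1/4}\sqrt\delta\,M'$. For $\lambda=1$ this is Lemma 7, and for $\lambda=0$ it holds because only one cluster covers $z$. Heavy clusters have total mass at most $\Theta$. By (8),
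$$\frac1N\sum_{u\in Q}O(u,B)\le6kK^{1/4}\sqrt\delta\,M'+(\mu+4\beta)P+3\beta^2M'.$$

Suppose $\mu\ge2\beta$. If $E_v$ and $H_z$ hold but $C(v)$ does not cover $z$, then $\Theta\ge(\mu-\beta)+\delta$, so $J$ holds. Harris's inequality, (7) and (8) therefore give
$$O(v,B)\ge\sum_z\mathbb P(E_v\cap B_z\cap H_z)-3\beta^2M'\ge(\mu-2\beta)P-3\beta^2M'.$$
The resulting lower bound on $O(v,B)$ holds trivially when $\mu<2\beta$.

The upper and lower bounds differ by at most $20kK^{1/4}\sqrt\beta\,M'$. For general $\lambda$, combine the two cases with weights $1-\lambda$ and $\lambda$, and use $(1-\lambda)\max_u\sigma(\{u\})+\lambda M\le2W^*$. $\square$

## 4 Solution

Theorem 8 gives a rule for discarding candidates. If $v$ forms a homogeneous set with $N$ nodes of larger individual value, one of them can replace $v$ in any seed set at little loss. Algorithm 1 applies this rule and searches the remaining nodes exhaustively.

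**Algorithm 1: The Shortlist Algorithm**

**Input:** an undirected IC network, $k$, $\lambda$, $\varepsilon$, and $K\ge1$ with $p^3M\ge1/K$.
**Output:** a seed set $S$.

1. Put $\eta=\varepsilon/(5k)$, and take $N,\xi$ from Theorem 8.
2. Sample $O\big((kn/\eta^2+1/\xi^2)\log n\big)$ configurations. Let $\widehat W$ be the empirical weighted coverage and $\widehat{\mathbb P}$ the empirical probability.
3. Give each pair $\{u,v\}$ the colour $\lfloor2\widehat{\mathbb P}(u\leftrightarrow v)/\xi\rfloor$, computed when needed.
4. Start with an empty list, and scan the nodes in decreasing order of $\widehat W(\{v\})$. Add $v$ unless the list contains a set $Q$ of $N$ nodes such that all pairs in $Q\cup\{v\}$ have the same colour.
5. Choose a subset of the list of size at most $k$ that maximizes $\widehat W$. Extend it arbitrarily to $k$ nodes and return it.

**Theorem 9.** *For every $\lambda\in[0,1]$, $\varepsilon\in(0,1)$ and undirected IC network with $p^3M\ge1/K$, Algorithm 1 returns $S$ with $W(S)\ge(1-\varepsilon)\mathrm{OPT}$, with probability at least $1-1/n$. It runs in time $f(k,\varepsilon,K)\,n(n+m)\log n$ for a computable function $f$.*

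*Proof.* The value of a nonempty seed set in one configuration lies in $[1,n]$. By Chernoff bounds and a union bound, the following hold together with probability at least $1-1/n$:

- $\widehat W$ has relative error at most $\eta$ on all sets of size at most $k$;
- all connection probabilities are estimated within $\xi/4$.

Assume both. A set whose pairs all have one colour is then $\xi$-homogeneous.

Suppose $v$ was discarded because of $Q$. Every $u\in Q$ was scanned earlier, so $W(\{u\})\ge W(\{v\})-2\eta W^*$. By Theorem 8, for each $B$ with $|B|\le k$ some $u\in Q$ satisfies
$$W(B\cup\{u\})\ge W(B\cup\{v\})-3\eta W^*.$$
Nodes never leave the list, so we can replace the discarded members of an optimal seed set one at a time. Since $W^*\le\mathrm{OPT}$, the list contains a set of at most $k$ nodes with value at least $(1-3k\eta)\mathrm{OPT}$. Step 5 loses at most $2\eta\,\mathrm{OPT}$ more, and adding seeds cannot decrease $W$. The total loss is at most $\varepsilon\,\mathrm{OPT}$.

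Whatever the samples are, the list has no $N+1$ nodes whose pairs all share a colour, because the last of them would have been discarded. There are at most $2/\xi+1$ colours. By Ramsey's theorem, the length of the list is bounded by a computable function of $k,\varepsilon,K$.

In one configuration, the clusters and all singleton values can be computed in time $O(n+m)$, and so can the value of any one seed set. Step 4 needs boundedly many colours per node, and Step 5 evaluates boundedly many sets. The time bound follows. $\square$

**Corollary 10.** *Fix $\lambda\in(0,1]$ and $a\ge0$, and consider weighted information coverage maximization on $\mathcal N_a$.*

- *If $a\le1/3$, it has a randomized $(1-\varepsilon)$-approximation running in time $f(k,\varepsilon)\,\mathrm{poly}(n)$.*
- *If $a>1/3$, then under randomized Gap-ETH no algorithm running in time $f(k)\,\mathrm{poly}(n)$ beats $1-1/e$ by a constant.*

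*Proof.* For $a\le1/3$ we have $p^3M\ge M/\Delta\ge1$, so Theorem 9 applies with $K=1$. The second statement is Theorem 2. $\square$

## 5 Conclusion

In undirected IC networks, the fixed-parameter approximability of information coverage changes at the exponent $1/3$. When all probabilities are at least $\Delta^{-1/3}$, or more generally a constant times $M^{-1/3}$, there is an approximation scheme. For any larger exponent, near-critical cascades can share their audiences while staying apart, and the greedy ratio is optimal under Gap-ETH.

Three questions remain. Our function $f$ is far too large for practice, and we do not know its best growth rate. We do not determine the best polynomial-time ratio above the threshold when $k$ is unbounded. Finally, our results do not cover the linear threshold model.
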